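\documentclass[a4paper,10pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\e}{\mathcal{E}}
\newcommand{\g}{\mathcal{G}}
\newcommand{\s}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Go}{\mathsf{go}}
\newcommand{\Stop}{\mathsf{stop}}
\newcommand{\Lost}{\mathsf{lost}}
\newcommand{\Safe}{\mathsf{safe}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\title{Policy Search: No Sample-Efficient Algorithm Improves \\ on the Horizon Dependence of a Local Optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A local optimum of the averaged value over a convex policy space has loss at most $CH^2\e$. Here $H$ is the horizon, $C$ measures the coverage of the restart distribution, and $\e$ measures how far the space is from containing its own greedy policies. Scherrer and Geist asked whether this guarantee is tight, and whether a different learning problem could efficiently replace $H^2$ by $H$. We answer both questions, for all algorithms that learn from episodes. The policy space always contains a policy whose loss is linear in $H$. Yet \emph{every algorithm with polynomial sample complexity has worst-case loss $\Omega(H^2\e)$}. This holds even if $C\le 8$, the greedy error is bounded at every state, and the algorithm may return an arbitrary history-dependent policy. With eight actions, gaining a factor $H^{\xi}$ over local search takes $\exp(\Omega(H^{\xi/4}))$ episodes. The proof hides a Brouwer fixed point problem in the greedy operator, using states at which every action is almost greedy.
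\end{abstract}

\section{Introduction}

We study policy search in a large discounted Markov Decision Process (MDP), when the learner can sample episodes from a restart distribution $\nu$. Local Policy Search (LPS) climbs the $\nu$-averaged value inside a policy space $\Pi$ until it reaches an approximate local optimum. Building on the analysis of Conservative Policy Iteration (CPI) by \citet{KL02}, \citet{SG13} proved that such a point is globally good when $\Pi$ is convex. Its loss is at most the product of a concentrability coefficient, the squared horizon $H^2=(1-\gamma)^{-2}$, and the \emph{greedy complexity} of $\Pi$. The last term is the error made when the greedy policy of a member of $\Pi$ is approximated within $\Pi$. Under the names of policy completeness and closure under policy improvement, this hypothesis has become standard in the theory of policy optimization \citep{BR24,KLS25}.

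An error made at every step accounts for one factor $H$. The second factor is harder to explain, and \citet{SG13} left two questions about it. The first is whether their bound is tight. The second comes from their observation that a policy which is greedy with respect to its own value, on average under $\nu$, has a loss linear in $H$. They asked whether such a policy can be found efficiently. Other results make a positive answer plausible. Linear dependence on $H$ is obtained with non-stationary policies \citep{SL12,S14}, and by policy gradient methods when values are well approximated \citep{AKLM21,R23}. Each of these results, however, uses a different hypothesis on the approximation.

Our main result (Theorem~\ref{th:main}) is that, under the original hypothesis, \emph{the factor $H^2$ is optimal among all algorithms with polynomial sample complexity}. The obstacle is not the expressiveness of $\Pi$, which always contains a policy meeting the linear bound. The obstacle is that the episodes a learner can afford may carry almost no information about any good policy, inside or outside $\Pi$. Section~\ref{sec:background} sets up the learning model. Section~\ref{sec:main} proves the result. Section~\ref{sec:discussion} compares it with earlier bounds and derives its consequences, and Section~\ref{sec:conclusion} lists what remains open.

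\section{Background and notations}
\label{sec:background}

An MDP has finite state and action sets $\s$ and $\A$, a transition kernel $P$, rewards $r(s,a)\in[-1,0]$, and a discount factor $\gamma=1-1/H$. Distributions are row vectors. For a stationary policy $\pi$, let $v_\pi$ and $Q_\pi$ be its value and action-value functions, and let $T_\pi v=r_\pi+\gamma P_\pi v$. We write $Tv=\max_\pi T_\pi v$, $v_*$ for the optimal value and $\pi_*$ for an optimal policy. With $d_{\mu,\pi}=(1-\gamma)\mu(I-\gamma P_\pi)^{-1}$, the performance difference identity reads
\begin{equation}
\label{eq:pd}
\mu(v_{\pi'}-v_\pi)=H\,d_{\mu,\pi'}(T_{\pi'}v_\pi-v_\pi).
\end{equation}
The \emph{loss} of a policy $\pi$ is $\nu(v_*-v_\pi)$. We write $C\geq1$ for the infimum of $\|d_{\nu,\pi_*}/\nu\|_\infty$ over optimal policies.

For a compact convex set $\Pi$ of stationary policies, define
\[
\e_\nu(\Pi)=\max_{\pi\in\Pi}\min_{\pi'\in\Pi}d_{\nu,\pi}(Tv_\pi-T_{\pi'}v_\pi),
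\qquad
\e(\Pi)=\max_{\pi\in\Pi}\min_{\pi'\in\Pi}\|Tv_\pi-T_{\pi'}v_\pi\|_\infty .
\]
The first quantity is the greedy complexity of \citet{SG13}. The second dominates it, as it dominates every other weighted version. A lower bound in terms of $\e(\Pi)$ therefore applies to all of them.

A policy $\pi\in\Pi$ is an \emph{$\eta$-local optimum} if, for all $\pi'\in\Pi$, the derivative of $\nu v_{(1-\alpha)\pi+\alpha\pi'}$ at $\alpha=0$ is at most $\eta$. Theorem~3 of \citet{SG13} states that, for such a policy and any distribution $\mu$,
\begin{equation}
\label{eq:sg}
\mu(v_*-v_\pi)\le\left\|\frac{d_{\mu,\pi_*}}{\nu}\right\|_\infty\left(H^2\e_\nu(\Pi)+H\eta\right).
\end{equation}
Their alternative learning problem is to find $\pi\in\Pi$ such that $\nu T_{\pi'}v_\pi\le\nu v_\pi+\eta$ for all $\pi'\in\Pi$, a condition written $\pi\in\g_\Pi(\pi,\nu,\eta)$. It gives $\nu(Tv_\pi-v_\pi)\le\e(\Pi)+\eta$, so that by \eqref{eq:pd},
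\begin{equation}
\label{eq:relaxed}
\pi\in\g_\Pi(\pi,\nu,\eta)\quad\Longrightarrow\quad \nu(v_*-v_\pi)\le CH(\e(\Pi)+\eta).
\end{equation}

We will only need the simplest convex spaces. Given a partition of $\s$ into $D$ \emph{cells}, the \emph{aggregated policy space} consists of all stochastic policies that are constant on each cell.

A \emph{learner} knows $\s,\A,r,\gamma,\nu$ and $\Pi$, but not $P$. In each \emph{episode} it receives a state drawn from $\nu$ and acts for as long as it wishes, observing every state. It may be randomized and adaptive, and its computation is not limited. It finally returns a policy $\hat\pi$, which may be randomized and history-dependent. This is the restart model of \citet{KL02}, in which CPI and policy gradient methods operate.

We use the following query lower bound for Brouwer fixed points. It is due to \citet{B16}, who extended the deterministic bound of \citet{HPV89}.

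\begin{fact}
\label{fact}
There are constants $\lambda\ge1$, $\delta,\beta\in(0,1)$ and $n_0$ such that the following holds for $n\ge n_0$. Suppose that a randomized algorithm can query the values of a map $F:[0,1]^n\to[0,1]^n$, and that for every $F$ that is $\lambda$-Lipschitz in $\|\cdot\|_\infty$ it finds, with probability at least $2/3$, a point with $\|F(x)-x\|_\infty\le7\delta$. Then it makes at least $2^{\beta n}$ queries in the worst case.
\end{fact}

\section{Main result}
\label{sec:main}

We compare learners by how much they amplify the greedy complexity.

\begin{definition}[Amplification factor]
A learner has \emph{amplification factor} $\Lambda(H)$ if, for every MDP with $|\A|\ge2$, every $\nu$, every aggregated space $\Pi$ and every requested accuracy $\eta\in(0,1]$, it satisfies with probability at least $1/2$
\[
\nu(v_*-v_{\hat\pi})\le C\left(\Lambda(H)\,\e(\Pi)+\eta\right).
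\]
It is \emph{polynomial of degree $p\geq1$} if it uses at most $(H|\A|D/\eta)^p$ episodes.
\end{definition}

We first observe that the policy space is responsible for only one factor $H$.

\begin{theorem}
\label{th:exists}
Every compact convex $\Pi$ contains a policy $\pi$ with $\|v_*-v_\pi\|_\infty\le H\e(\Pi)$.
\end{theorem}
\begin{proof}
The correspondence $\pi\mapsto\{\pi'\in\Pi:T_{\pi'}v_\pi\ge Tv_\pi-\e(\Pi)\}$ has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $\pi$. Then $Tv_\pi-v_\pi\le\e(\Pi)$ at every state, and we apply \eqref{eq:pd} with $\pi'=\pi_*$.
\end{proof}

The next theorem is the core of the paper. In its instances, the policy of Theorem~\ref{th:exists} has loss $O(K^3)$, while the learner has loss $\Omega(H/K)$.

\begin{theorem}
\label{th:lower}
There are universal constants $K_0,c_1,c_2,c_3>0$ with the following property. Let $K\ge K_0$ and $\ell\ge2$ be integers, let $|\A|=2^{\ell+1}$, and let $H\ge c_1K^3|\A|$. There exist $\s$, $r$, $\nu$, an aggregated space $\Pi$ with at most $H$ cells, and a family of transition kernels such that:
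\begin{itemize}
\item[(a)] For every kernel of the family, $\e(\Pi)\le c_2K^3/H$, and some optimal policy satisfies $\nu P_{\pi_*}^t\le8\nu$ for all $t\ge0$. In particular $C\le8$.
\item[(b)] For every learner using at most $|\A|^{c_3K}$ episodes, there is a kernel of the family on which, with probability at least $9/10$,
\[
\nu(v_*-v_{\hat\pi})\ \ge\ \frac{H}{640K}\ \ge\ \frac{H^2\,\e(\Pi)}{640\,c_2K^4}.
\]
\end{itemize}
\end{theorem}

Here is the idea. An episode starts with a \emph{walk}. Leaving the walk costs about $H$, up to a constant, so each step of delay is worth a constant. On a hidden set of states, the \emph{spine}, a secret key allows one to walk forever. The other walk states are \emph{decoys}, which cancel the observable effect of the key during $K$ steps.

The difficulty is to make $\e(\Pi)$ small, since the spine and the decoys share their cells and prefer different actions. To this end the walk is followed by a \emph{test}, which samples the policy once in each cell. One answer has little influence on the final cost, so all actions are almost greedy in the test. Together the answers have enough influence to decide which action is greedy in the walk. They make it best to leave at once, in a direction given by a map $F$, unless the policy encodes an approximate fixed point of $F$ or is correlated with the key. In these two cases the test makes the decoys indifferent to the action. The learner can reach neither case.

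\subsection{The hard instances}

\textbf{Parameters.} With $\lambda,\delta$ from Fact~\ref{fact}, put
\[
n=K\ell,\qquad N=\lfloor H/K\rfloor,\qquad D=KN,\qquad \kappa=\frac{4K^2}{\delta H},\qquad \lambda'=\frac{\lambda+1}{\delta}.
\]
For $c_1$ large enough we have
\begin{equation}
\label{eq:par}
N\ge\frac{H}{2K}\ge c_1K^22^\ell,\qquad \kappa\le1,\qquad\gamma^{-K}\le1+\kappa,\qquad\gamma^{2H+1}\ge\frac18 .
\end{equation}
The cells $i\in\{1,\dots,D\}$ are split into $K$ blocks of size $N$, and $j(i)$ is the block of $i$. The actions are $(\Go,w)$ and $(\Stop,w)$, where $w\in\{0,1\}^\ell$ is called the \emph{word} of the action. Coordinates of $[0,1]^n$ are indexed by pairs $(j,b)$ with $j\le K$ and $b\le\ell$.

Each non-absorbing state carries a visible \emph{tag}, which determines a hidden \emph{label}. The labels are the spine $*$ and the decoys $(t,f)$, with $0\le t<K$ and $f\in\{0,1\}$. A kernel of the family is specified by three objects:
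\begin{itemize}
\item A $\lambda$-Lipschitz map $F:[0,1]^n\to[0,1]^n$ with $\|F(0)\|_\infty>7\delta$. We write $G(x)=F(x)-x$.
\item A \emph{key} $k$, which assigns a word to each cell. In cell $i$, the action $(\Go,k(i))$ is \emph{right} and the other $\Go$ actions are \emph{wrong}. The $\Stop$ actions are neither.
\item A \emph{decoder} $\phi$ from tags to labels. With $R=2^n$, it gives $R^2$ tags to $*$, $(2K-1)R^2$ tags to $(0,0)$, and $R$ tags to each other label.
\end{itemize}

\textbf{Statistics of a policy.} For $\pi\in\Pi$, define $x(\pi)\in[0,1]^n$ and $\sigma(\pi)\in\mathbb R$ by
\[
x_{j,b}(\pi)=\frac1N\sum_{i:\,j(i)=j}\pi(w_b=1\mid i),\qquad
\sigma(\pi)=\frac1N\sum_{i=1}^D\big(\pi(\text{right}\mid i)-\pi(\text{wrong}\mid i)\big).
\]
A \emph{record} $y\in\A^D$ is a deterministic member of $\Pi$, so $x(y)$ and $\sigma(y)$ are defined. A \emph{mark} $e$ is either a pair $(j,w)$ or the symbol $\bot$. With $\psi(u)=\min\{1,\max\{0,u\}\}$, set
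\begin{align*}
g((j,w),y)&=1+\kappa\max_{b\le\ell}\psi\!\left(\frac{(1-2w_b)\,G_{j,b}(x(y))}{\delta}-1\right),
\qquad g(\bot,y)=1+\kappa,\\
\chi(y)&=\max\left\{\psi\!\left(7-\frac{\|G(x(y))\|_\infty}{\delta}\right),\ \psi\!\left(\frac{\sigma(y)}{\delta}-1\right)\right\}.
\end{align*}
The \emph{final cost} depends on the label, the mark and the record:
\[
L(*,e,y)=g(e,y),\qquad
L((t,f),e,y)=(1-\chi(y))\,g(e,y)+\chi(y)\,(1+\kappa)\gamma^{-t}.
\]
By \eqref{eq:par}, $1\le L\le1+3\kappa\le4$. Moreover $L\ge1+\kappa$ when $e=\bot$.

\textbf{The walk.} A walk state consists of a cell $i$ and a tag, with label $z$. The action $(\Stop,w)$ starts the test with mark $(j(i),w)$. A $\Go$ action causes a \emph{fall} with the probability $h$ given below, and a fall starts the test with mark $\bot$.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|ccc}
h & z=* & z=(t,0) & z=(t,1)\\ \hline
\text{right} & 0 & \min\left\{1,\frac{2}{2(K-t)-1}\right\} & \frac1{K-t}\\
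\text{wrong} & 1 & \frac{1}{2(K-t)-1} & \frac1{K-t}
\end{array}
\]
If there is no fall, the label $*$ stays $*$, while $(t,f)$ becomes $(t+1,f)$ after a right action and $(t+1,1)$ after a wrong one. The next walk state has a uniform cell and an independent tag, uniform among those with the new label. Note that $h=1$ when $t=K-1$, and that $h\ge1/(2K)$ except for the right action on the spine.

\textbf{The test.} The test keeps the current tag and the mark. It has a counter $u$, which starts uniformly in $\{1-D,\dots,0\}$ and increases by one at each step. While $u\le0$, actions are ignored. For $1\le u\le D$, the state lies in cell $u$, and the action is stored in the state as $y_u$. Once $y_D$ is chosen, the process moves to the absorbing state $\Lost$ with probability $L(z,e,y)/4$, and otherwise to the absorbing state $\Safe$. The absorbing states and the states with $u\le0$ are put in cell~1.

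The reward is $-1$ in $\Lost$ and $0$ elsewhere. Thus leaving the walk at time $\theta$ with final cost $L$ has expected return $-\gamma^\theta UL$, where, averaging over the initial counter $u_0$,
\[
U=\frac H4\,\E\big[\gamma^{D+2-u_0}\big]\in\left[\frac H{32},\frac H4\right].
\]

\textbf{The restart distribution.} Let $y^\circ$ be the record with all entries equal to $(\Stop,0^\ell)$. The distribution $\nu$ gives mass $1/8$ to each absorbing state and spreads mass $1/2$ uniformly over the walk states. It spreads the remaining $1/4$ uniformly over the \emph{standard} test states: those with any tag, any counter, a mark of the form $(j,1^\ell)$, and stored actions that agree with $y^\circ$. None of $\s,r,\nu,\Pi$ depends on $(F,k,\phi)$.

\subsection{Greedy complexity and coverage}

The next two lemmas prove part (a) of Theorem~\ref{th:lower}.

\begin{lemma}
\label{lem:closure}
For every $(F,k,\phi)$, we have $\e(\Pi)\le c_2K^3/H$ with $c_2=8\lambda'/\delta$.
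\end{lemma}
\begin{proof}
Fix $\pi\in\Pi$. We must choose one action per cell that is almost greedy at all states of that cell.

\emph{Test states.} Changing one entry of $y$ changes $x(y)$ by at most $1/N$ in $\|\cdot\|_\infty$, and $\sigma(y)$ by at most $2/N$. Since $G$ is $(\lambda+1)$-Lipschitz, $g$ changes by at most $\kappa\lambda'/N$ and $\chi$ by at most $\lambda'/N$. Both $g$ and $(1+\kappa)\gamma^{-t}$ lie in $[1,1+3\kappa]$, so $L$ changes by at most $4\kappa\lambda'/N$. Under $\pi$, the later entries of $y$ do not depend on the current action. Hence any two action-values at a test state differ by at most
\[
\frac H4\cdot\frac{4\kappa\lambda'}N\le\frac{c_2K^3}H .
\]
All actions are equivalent at absorbing states, so only walk states constrain our choice.

\emph{Freezing the record.} Under $\pi$, the entries $y_i\sim\pi(\cdot|i)$ are independent of each other, of the walk and of $u_0$. At a walk state $s$ with label $z$ and cell $i$, we can therefore write
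\[
Q_\pi(s,a)=-U\,\E_y[q_y(z,i,a)],\qquad q_y(z,i,a)=\E\big[\gamma^\theta L(z_\theta,e,y)\big]\in[0,4].
\]
The last expectation is for fixed $y$, over the walk that starts with $a$ and then follows $\pi$. This walk is left at time $\theta$ with label $z_\theta$ and mark $e$, and it contributes zero if it is never left. Define $\bar q_y$ in the same way, with $g(e,y)$ in place of $L$. On the spine $q_y=\bar q_y$. From a decoy $(t,f)$, the time $\theta$ is finite and the first coordinate of $z_\theta$ is $t+\theta$. Hence
\begin{equation}
\label{eq:decoy}
q_y((t,f),i,a)=(1-\chi(y))\,\bar q_y((t,f),i,a)+\chi(y)(1+\kappa)\gamma^{-t},
\end{equation}
and the last term does not depend on $a$.

Call $y$ \emph{typical} if $\|x(y)-x(\pi)\|_\infty\le1/\lambda'$ and $|\sigma(y)-\sigma(\pi)|\le\delta$. A typical $y$ satisfies $\|G(x(y))-G(x(\pi))\|_\infty\le\delta$. By Hoeffding's inequality, $y$ is atypical with probability at most
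\[
2n\exp(-2N/\lambda'^2)+2\exp(-\delta^2N/(2K))\le H^{-2}.
\]
The inequality holds for $c_1$ large, because \eqref{eq:par} gives $N\ge c_1$, $n\le N$, $K\le\sqrt N$ and $H\le2N^{3/2}$. Consequently, an action that minimizes $q_y(z,i,\cdot)$ for every typical $y$ is greedy up to $4U/H^2\le1/H$.

\emph{Case 1: $\|G(x(\pi))\|_\infty<5\delta$ or $\sigma(\pi)>3\delta$.} Every typical $y$ has $\chi(y)=1$. By \eqref{eq:decoy}, every action is then greedy up to $1/H$ at the decoys. The spine walk states of a given cell all have the same action-values, and we choose an action that is greedy for them.

\emph{Case 2: $\|G(x(\pi))\|_\infty\ge5\delta$ and $\sigma(\pi)\le3\delta$.} In block $j$ we choose $(\Stop,w^j)$, where $w^j_b=1$ if and only if $G_{j,b}(x(\pi))>0$. Fix a typical $y$. We have $(1-2w_b^j)G_{j,b}(x(y))\le\delta$ for all $b$, so the chosen action has $\bar q_y=1$. By \eqref{eq:decoy}, it suffices to show that $\bar q_y\ge1$ for all labels, cells and actions.

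Take $(j,b)$ with $|G_{j,b}(x(\pi))|\ge5\delta$. If this coordinate is positive, then $F\le1$ gives $x_{j,b}(\pi)\le1-5\delta$. So the actions with $w_b=0$ have total probability at least $5\delta N$ over the cells of block $j$, and their words satisfy $g((j,w),y)=1+\kappa$. If it is negative, the same holds for the actions with $w_b=1$, because $F\geq0$.

Now draw a uniform cell and an action from $\pi$. Let $p_{\rm r}$ and $p_{\rm w}$ be the probabilities of a right and of a wrong action, and $p_{\rm s}$ that of a $\Stop$ action with $g=1+\kappa$. We have just shown that $p_{\rm s}+p_{\rm r}+p_{\rm w}\ge5\delta/K$. Also $p_{\rm r}-p_{\rm w}=\sigma(\pi)/K\le3\delta/K$. Subtracting gives $p_{\rm s}+2p_{\rm w}\ge2\delta/K$, hence
\begin{equation}
\label{eq:mass}
p_{\rm s}+p_{\rm w}\ge\delta/K .
\end{equation}
Let $W(z)$ be the average of $\bar q_y(z,i,a)$ under the same draw. Writing $z'$ for the next label, we have
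\[
\bar q_y(z,i,(\Stop,w))=g((j(i),w),y),\qquad
\bar q_y(z,i,(\Go,w))=h(1+\kappa)+(1-h)\gamma W(z').
\]
Averaging these equations expresses $W$ as the fixed point of a monotone $\gamma$-contraction. Apply this contraction to the constant function $1/\gamma$. Each $\Go$ action then contributes $1+h\kappa$, and wrong actions have $h\ge1/(2K)$. By \eqref{eq:mass}, the result at every label is at least
\[
1+\frac{\kappa}{2K}\cdot\frac\delta K=1+\frac2H\ge\frac1\gamma .
\]
Iterating gives $W\ge1/\gamma$. The two equations above then give $\bar q_y\ge1$.
\end{proof}

\begin{lemma}
\label{lem:cover}
For every $(F,k,\phi)$, we have $v_*=0$ on the spine walk states, and some optimal policy satisfies $\nu P_{\pi_*}^t\le8\nu$ for all $t$.
\end{lemma}
\begin{proof}
On the spine, always playing the right action has return $0$, which is optimal.

We have $x(y^\circ)=0$, $\sigma(y^\circ)=0$, $G(0)=F(0)\ge0$ and $\|G(0)\|_\infty>7\delta$. Thus $\chi(y^\circ)=0$ and $g((j,1^\ell),y^\circ)=1$. From a standard test state, completing $y^\circ$ gives the smallest possible cost $L=1$, so it is optimal.

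At a decoy walk state, every policy has return at most $-U$. This follows by backward induction on the first coordinate of the label. In units of $U$, stopping costs at least $1$, and a $\Go$ action costs at least
\[
h(1+\kappa)+(1-h)\gamma\ge1+\frac\kappa{2K}-\frac1H\ge1 .
\]
Playing $(\Stop,1^\ell)$ and then $y^\circ$ attains $-U$, so it is optimal.

Let $\pi_*$ make these choices and be greedy for $v_*$ elsewhere. Start it from $\nu$. The mass on the spine walk states is invariant, and the decoy walk states are empty after time $0$. Only standard test states are visited. If there are $M$ tags, each standard test state has $\nu$-mass $1/(8MKD)$. At a given time, it receives at most this mass from episodes started in the test, and at most $1/(2MKD)$ from episodes started in the walk. The ratio is therefore at most $5$. At the absorbing states it is at most $8$.
\end{proof}

\subsection{What the learner can observe}

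Fix a learner that uses $m\le|\A|^{c_3K}$ episodes, with $c_3=\frac13\min\{\beta,\frac12\}$. Since $|\A|^K\le2^{3n/2}$ and $n\ge 2K\ge2K_0$, taking $K_0$ large ensures that $n\ge n_0$ and
\begin{equation}
\label{eq:budget}
800K(m+2)<2^{\min\{\beta,1/2\}n},\qquad \frac{(2K+2)K^2(m+1)^2}{R}\le\frac1{400K}.
\end{equation}
Append to the learner's run one more episode, played by its output $\hat\pi$. Say that an \emph{alarm} occurs as soon as, in one of these $m+1$ episodes,
\begin{itemize}
\item[(A1)] the first $K$ actions are played in the walk and are all right, or
\item[(A2)] a record $y$ is completed with $\sigma(y)>\delta$, or
\item[(A3)] a record $y$ is completed with $\|G(x(y))\|_\infty\le7\delta$.
\end{itemize}

\begin{lemma}
\label{lem:alarm}
There is a kernel of the family for which an alarm occurs with probability at most $1/(100K)$.
\end{lemma}
\begin{proof}
For a given $F$, draw $k$ and $\phi$ uniformly and independently. Stop the experiment at the action that triggers the first alarm.

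\emph{Step 1: the tags reveal nothing.} Write $\phi=\phi_0\circ\Phi^{-1}$, where $\phi_0$ is a fixed decoder and $\Phi$ is a uniform permutation of the tags. A uniform tag with label $z$ is $\Phi(\omega)$, with $\omega$ uniform in $\phi_0^{-1}(z)$. Before the alarm, an episode draws at most $K$ tags. Generate in advance the $m+1$ initial labels and, for each label, a list of $(m+1)K$ independent values of $\omega$ to be used in order.

Consider the event that every initial label is $*$ or $(0,0)$ and that no list contains a repetition. By \eqref{eq:budget}, it fails with probability at most
\[
\frac{m+1}R+\frac{(2K+1)(m+1)^2K^2}R\le\frac1{400K}.
\]
We condition on this event. The initial labels are then independent, and equal to $*$ with probability $1/(2K)$. Each tag that is drawn evaluates $\Phi$ at a new point. It is therefore uniform among the unused tags, whatever its label and whatever happened before.

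\emph{Step 2: an experiment without a key.} Define the \emph{null experiment} as follows. Tags are drawn uniformly without replacement. A $\Go$ action at step $t\in\{0,\dots,K-1\}$ of a walk causes a fall with probability $1/(K-t)$. A test ends in $\Lost$ with probability $g(e,y)/4$. All else is as in the MDP. We claim that, for every key, the conditioned experiment and the null experiment have the same law up to the first alarm.

It suffices to compare the laws of the next observation given the observed history. A record that raises no alarm has $\chi(y)=0$, so $L=g(e,y)$ for every label, as required.

For the walk, we show by induction that the label after $t$ steps has the following conditional law. If all $t$ actions were right, it is $*$ or $(t,0)$, with respective weights $1$ and $2(K-t)-1$. Otherwise it is $(t,1)$. This is true for $t=0$. From $(t,1)$, the fall probability is $1/(K-t)$ and the next label is $(t+1,1)$. If all actions were right, the total weight is $2(K-t)$, and there are two possibilities for a $\Go$ action.
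\begin{itemize}
\item It is wrong. Then weight $1$ falls from the spine and weight $1$ from the decoy. Any remaining weight has label $(t+1,1)$.
\item It is right. If $t=K-1$, this is an alarm. Otherwise weight $2$ falls from the decoy, which leaves weights $1$ and $2(K-t-1)-1$.
\end{itemize}
In both cases the fall probability is $2/(2(K-t))=1/(K-t)$. This proves the claim.

\emph{Step 3: alarms are rare in the null experiment.} Run the null experiment to its end. The key is independent of the entire history.

For (A1), draw in advance the $K$ cells of an episode's walk. Given these cells and the history, the probability of $K$ right actions is at most $2^{-\ell V}$, where $V$ is the number of distinct cells. Each cell repeats an earlier one with conditional probability at most $K/D=1/N\le2^{-\ell}$. Hence
\[
\E[2^{-\ell V}]\le(2\cdot2^{-\ell})^K\le2^{-n/2}.
\]

For (A2), given $y$, the statistic $\sigma(y)$ is a sum of $KN$ independent terms in $[-1/N,1/N]$ with nonpositive means. By Hoeffding's inequality and \eqref{eq:par}, it exceeds $\delta$ with probability at most $\exp(-\delta^2N/(2K))\le2^{-n/2}$. So for every $F$, alarms (A1) and (A2) have total probability at most $2(m+1)2^{-n/2}\le1/(400K)$.

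For (A3), the null experiment can be simulated with one query $F(x(y))$ per episode. Add a query at $0$. Suppose that, for every $\lambda$-Lipschitz $F$, one of these queries satisfied $\|G(x)\|_\infty\le7\delta$ with probability at least $1/(400K)$. Then $800K$ independent repetitions would succeed with probability at least $1-e^{-2}>2/3$. By \eqref{eq:budget} they would use fewer than $2^{\beta n}$ queries, contradicting Fact~\ref{fact}. So there is an $F$ for which this probability is below $1/(400K)$. Since $0$ is always queried, this $F$ has $\|F(0)\|_\infty>7\delta$, as the family requires.

For this $F$, the three steps bound the probability of an alarm by $3/(400K)$, on average over $(k,\phi)$. Some pair $(k,\phi)$ does at least as well as the average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Part (a) is given by Lemmas~\ref{lem:closure} and~\ref{lem:cover}. For part (b), take the kernel of Lemma~\ref{lem:alarm}. By Markov's inequality, with probability at least $9/10$ the output $\hat\pi$ is such that an episode played by it triggers (A1) with probability at most $1/(10K)$. Fix such an output.

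The spine walk states have $\nu$-mass at least $1/(5K)$. So with probability at least $1/(10K)$, an episode of $\hat\pi$ starts at such a state and one of its first $K$ actions is not right. It then leaves the walk before time $K$, and its final cost is at least $1$. We have $v_*=0$ on the spine walk states, all rewards are nonpositive, and $v_*\ge v_{\hat\pi}$ everywhere. Therefore
\[
\nu(v_*-v_{\hat\pi})\ge\frac{\gamma^KU}{10K}\ge\frac H{640K}.\qedhere
\]
\end{proof}

\subsection{The optimal amplification factor}

Together with \eqref{eq:sg}, Theorems~\ref{th:exists} and~\ref{th:lower} give our main result.

\begin{theorem}
\label{th:main}
The best amplification factor of a polynomial learner is of order $H^2$. More precisely:
\begin{itemize}
\item[(i)] Local policy search is a polynomial learner with factor $H^2$.
\item[(ii)] Every polynomial learner of degree $p$ has factor $\Lambda(H)\ge cH^2/p^4$ for all sufficiently large $H$, where $c>0$ is universal.
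\item[(iii)] There is a learner with factor $H$ whose number of episodes depends only on $H$, $|\A|$, $D$ and $\eta$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) By \eqref{eq:sg}, it suffices to find an $\eta'$-local optimum with $\eta'=\eta/H$. CPI does so \citep{KL02}, and we recall why. The derivative at $\pi$ toward $\pi'$ is $\Delta(\pi')=Hd_{\nu,\pi}(T_{\pi'}v_\pi-v_\pi)$. It is linear in $\pi'-\pi$, with $D|\A|$ coefficients $H\sum_{s\in\text{cell }i}d_{\nu,\pi}(s)Q_\pi(s,a)$. Polynomially many Monte Carlo episodes thus estimate $\Delta$ uniformly within $\eta'/4$, with high probability.

If the estimated maximum is at most $3\eta'/4$, we stop. Otherwise we move toward the estimated maximizer $\pi'$ with step $\alpha=\eta'/(8H^3)$. The occupancy measure moves by at most $2\alpha H$ in $\ell_1$. By \eqref{eq:pd}, the value therefore increases by at least $\alpha\Delta(\pi')-2\alpha^2H^3\ge\eta'^2/(32H^3)$. There are at most $32H^4/\eta'^2$ such steps.

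(ii) Take $\eta=1$, let $|\A|$ be the power of two in $(\sqrt H/2,\sqrt H]$, and let $K=\lceil\max\{K_0,8p/c_3\}\rceil$. For $H$ large, the hypotheses of Theorem~\ref{th:lower} hold, and the learner uses at most $H^{5p/2}\le|\A|^{8p}\le|\A|^{c_3K}$ episodes. Two events of probabilities $1/2$ and $9/10$ must intersect, so
\begin{equation}
\label{eq:compare}
\frac H{640K}\le8\left(\Lambda(H)\frac{c_2K^3}H+1\right).
\end{equation}
For $H\ge10240K$, this gives $\Lambda(H)\ge H^2/(10240\,c_2K^4)$.

(iii) By \eqref{eq:pd}, $|\nu v_\pi-\nu v_{\pi'}|\le H^2\max_i\|\pi(\cdot|i)-\pi'(\cdot|i)\|_1$. Take a finite net of $\Pi$ with mesh $\eta/(2H^2)$ in this norm. Estimate the value of each of its policies within $\eta/4$, and return the best. By Theorem~\ref{th:exists}, the loss is at most $H\e(\Pi)+\eta$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

We now place Theorem~\ref{th:main} among earlier lower bounds, reconcile it with the known linear upper bounds, and return to the questions that motivated it.

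\subsection{Closely related results}

The tightness of a quadratic horizon factor is classical for particular algorithms, such as approximate policy iteration \citep{BT96}. An example of the same kind works for LPS. Take two states in one cell, $\nu=\delta_{s_1}$ and $\epsilon\le1/H$. In $s_1$, the first action stays and pays $0$, and the second moves to $s_2$ and pays $-\gamma H\epsilon$. The state $s_2$ is absorbing, and there the two actions pay $-H\epsilon$ and $-\gamma H\epsilon$. The first action is always greedy up to $\epsilon$, and $C=1$. Always playing the second action is a $0$-local optimum with loss $\gamma H^2\epsilon$. But other learners solve this example at once. Theorem~\ref{th:lower} shows that changing the learner cannot help in general.

The closest lower bounds in the restart model are those of \citet{KLS25} for agnostic policy learning, and of \citet{L26} when $\Pi$ contains an optimal policy. They show that closure under greedy improvement cannot simply be dropped. They do not control the greedy complexity of their instances, so they do not determine how a small closure error is amplified. We borrow two ideas from these works and from \citet{SDMMS21}: hiding latent states behind a random decoder, and cancelling the signal of a combination lock with decoys. Encoding a Brouwer map in best responses is standard in game theory, see \citet{B16}. The new ingredient is the test, together with Lemma~\ref{lem:closure}. It makes a lock almost closed under greedy improvement, at every state and for every policy of a convex space.

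The fixed point argument of Theorem~\ref{th:exists} is in the spirit of \citet{DV00}. Amplification of misspecification has been studied for linear value approximation by \citet{DKWY20} and, for off-policy evaluation, by \citet{AJS23}.

\subsection{Relations to bounds that are linear in the horizon}

Table~\ref{tab} lists the guarantees together with what each one assumes.

\begin{table}[ht]
\centering
\caption{Horizon factor multiplying the approximation error.}
\label{tab}
\begin{tabular}{|l|l|c|}
\hline
Method & What must be well approximated & Factor\\ \hline\hline
LPS, CPI & greedy policies of $v_\pi$, $\pi\in\Pi$ & $H^2$\\
Any polynomial learner (Theorem~\ref{th:main}) & the same & $\Omega(H^2)$\\
Exhaustive search (Theorem~\ref{th:main}) & the same & $H$\\ \hline
PSDP$_\infty$ \citep{S14} & greedy policies of non-stationary values & $H$\\
Policy gradient \citep{R23} & the functions $Q_\pi$, $\pi\in\Pi$ & $H$\\ \hline
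\end{tabular}
\end{table}

\textbf{Non-stationary policies.} \citet{S14} analyzes an infinite-horizon version of Policy Search by Dynamic Programming \citep{BKNS03}. Its loss is linear in $H$, with a coefficient that averages $\|\nu P_{\pi_*}^t/\nu\|_\infty$ over $t$. This coefficient is at most $8$ in our instances, and our lower bound allows non-stationary outputs. So the freedom to return such a policy does not by itself remove a factor $H$. The linear bound also depends on its hypothesis that the greedy step is accurate for the values of non-stationary policies.

\textbf{Approximation of values.} For aggregated spaces, \citet{R23} bounds the loss of a stationary point by $2H\epsilon_\phi$, where $\epsilon_\phi$ is the largest variation of any $Q_\pi(\cdot,a)$ within a cell. One always has $\e(\Pi)\le2\epsilon_\phi$. By Theorem~\ref{th:main}, no polynomial learner can replace $\epsilon_\phi$ by $\e(\Pi)$ in this bound. A representation that captures the action-values is thus worth a factor $H$ more than one that only captures which actions are good.

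\subsection{Consequences}

\textbf{A fixed number of actions.} Take $|\A|=8$ and $K=\Theta(\log m)$, with $H\ge8c_1K^3$. Any learner using $m$ episodes then has worst-case loss $\Omega(H^2\e(\Pi)/\log^4m)$. For $m$ polynomial in $H$, it loses $\Omega(H/\log H)$, out of a value range of $H$, although $\Pi$ contains a policy that loses only $O(\log^3H)$. Next, fix $\xi\in(0,1]$ and let $K$ be a small multiple of $H^{\xi/4}$. For $H$ large, inequality \eqref{eq:compare} fails when $\Lambda(H)=H^{2-\xi}$. Reaching this factor therefore takes $\exp(\Omega(H^{\xi/4}))$ episodes.

\textbf{The alternative learning problem.} The condition $\pi\in\g_\Pi(\pi,\nu,0)$ always has a solution, again by Kakutani's theorem. In our instances, \eqref{eq:relaxed} shows that any $\pi\in\g_\Pi(\pi,\nu,1/H)$ has loss at most $8(c_2K^3+1)$. This is less than $H/(640K)$ when $K$ is a small multiple of $H^{1/4}$. Finding such a policy with probability $1/2$ thus takes $\exp(\Omega(H^{1/4}))$ episodes, even with eight actions. The efficient algorithm sought by \citet{SG13} does not exist in the restart model.

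\textbf{The concentrability coefficient.} The whole product in \eqref{eq:sg} is needed. For $\Gamma\ge1$, keep $\mu=\nu$ as the evaluation distribution and restart from $\nu'=\Gamma^{-1}\nu+(1-\Gamma^{-1})\delta_{\Safe}$. Then
\[
\|d_{\mu,\pi_*}/\nu'\|_\infty\le8\Gamma,\qquad \e_{\nu'}(\Pi)\le\frac{c_2K^3}{\Gamma H}.
\]
Episodes from $\nu'$ can be simulated with episodes from $\mu$, so Theorem~\ref{th:lower} applies even to a learner that has both. Its loss $H/(640K)$ equals the product of these two bounds and $H^2$, divided by $5120\,c_2K^4$.

\section{Conclusion}
\label{sec:conclusion}

The two horizon factors in the guarantee of local policy search have different origins. The first bounds what is lost by restricting attention to the policy space. The second is the price of learning from polynomially many episodes, and every algorithm pays it in the worst case. When all one knows is that the restart distribution covers an optimal policy and that the policy space is almost closed under greedy improvement, a local optimum already has the best horizon dependence that can be attained efficiently.

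Two questions remain. Our proof requires that the learner cannot return to a chosen state, since repeated trials would separate the spine from the decoys. It does not settle the optimal factor for learners with a simulator. Also, we have shown that improving on local search by a factor of order $K^4$ costs $|\A|^{\Omega(K)}$ episodes, but we do not have a matching algorithm between local and exhaustive search.

\end{document}
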